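# The frequency Nadir without proportionality: a sharp 3/e law for heterogeneous turbines

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all machines in a power grid are scaled copies of one representative machine, the Nadir of the system frequency is known in closed form. The largest disturbance that the grid tolerates is then the sum of those that its machines tolerate separately. We ask how much of this additivity survives when the machines differ.

We work with the linear single-frequency model of a tightly connected grid, with any number of machines having arbitrary inertia, damping and first-order turbine control. An explicit area rule is shown to determine the Nadir within a factor $3/e\approx1.104$. It follows that an interconnection always tolerates at least $e/3$ times the sum of what its parts tolerate, and this constant is optimal. The rule also gives a convex approximation of the Nadir constraint with the best possible worst-case factor, and an error guarantee for the representative machine that does not depend on the spread of time constants.

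## I. Introduction

After a loss of generation, the frequency of a power grid falls until primary control arrests it. The depth of this excursion, the *Nadir*, decides whether load is shed. It therefore limits the size of the contingency that an operator can accept.

Paganini and Mallada [1] compute the Nadir of the system frequency under a proportionality assumption: each machine is a copy of a representative one, scaled by its rating. In that case, machines that individually withstand given disturbances will jointly withstand their sum. This suggests a question. Suppose that only the *Nadirs* of the machines scale with rating, while their dynamics are unrelated. Can the interconnection have a deeper Nadir than its members, and by how much?

The obstacle is that each new turbine time constant raises the order of the aggregate model. The usual remedy is to return to a second-order model [2] by averaging time constants [1], [3]. The resulting error is bounded in [4] by a perturbation argument, with constants that depend on the system, and higher-order reductions are developed in [5]. Another approach opens the loop, prescribing either the frequency seen by the governors [6] or the power ramps they deliver [7], [8]. Prescribed ramps lead to energy-balance conditions, which are the closest antecedent of our area rule. In scheduling problems, the second-order formula is commonly fitted by piecewise linear functions [9]. To our knowledge, none of these methods bounds the closed-loop Nadir from both sides within a factor independent of the machines.

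We obtain the following results, for the linear single-frequency model with first-order turbines.

1. The Nadir is always reached on the first swing, and is monotone in every parameter of every machine. This extends the monotonicity in inertia of [1, Prop. 5].
2. An explicit index $\Phi$, concave in the machine ratings, confines the Nadir per unit disturbance to $[1/\Phi,\ 3/(e\Phi)]$. Both constants are sharp.
3. Interconnection can deepen the Nadir, and the worst-case factor is exactly $3/e$. The same number is the worst-case gap between the Nadir constraint and its best convex approximation.
4. The Nadir is at most $3/e$ times that of a representative machine built with the droop-weighted mean time constant.

Section II sets up the model and Section III studies the first swing. The area rule is proved in Section IV and applied in Section V. Section VI gives numerical values and Section VII concludes. Two calculations are left to the appendices.

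## II. Preliminaries

As in [1], machine $i\in\{1,\dots,n\}$ maps power imbalance to frequency through

$$g_i(s)=\Big(m_is+d_i+\frac{r_i^{-1}}{\tau_is+1}\Big)^{-1},\tag{1}$$

where $m_i,\tau_i>0$, $d_i,r_i^{-1}\ge0$ and $d_i+r_i^{-1}>0$. If the machines share one frequency, its response to a unit step of total imbalance is

$$w(s)=\frac1{sZ(s)},\qquad Z(s)=\sum_i g_i(s)^{-1}.\tag{2}$$

The Nadir is $\|w\|_\infty$. We call $C=1/\|w\|_\infty$ the *capacity*: under a frequency limit $\Delta$, the largest tolerable step is $C\Delta$.

**Remark 1 (Model assumptions).** Under proportionality, (2) is exactly the system frequency of [1], on any network. For general machines it is the coherent dynamics that emerges at high connectivity [5], [10]. We take (2) as the model throughout, so inter-area oscillations are outside our scope.

Let $m=\sum_i m_i$, and let

$$P(t)=\sum_i\big[d_i+r_i^{-1}(1-e^{-t/\tau_i})\big]\tag{3}$$

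be the power delivered in open loop after a unit frequency step. In terms of $v=\dot w$, equation (2) reads

$$m\,v+P*v=1,\qquad w(0)=0,\tag{4}$$

where $*$ is convolution and all signals vanish for $t<0$. The proofs require a wider class of functions $P$.

**Assumption 1.** *We have $m>0$, and $P:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, concave and not identically zero.*

Under this assumption, (4) has a unique solution. It is $C^1$, with $v(0)=1/m$ and

$$m\dot v(t)=-\int_{[0,t]}v(t-\sigma)\,dP(\sigma),\tag{5}$$

where $dP$ includes an atom $P(0)$ at the origin. Let $t^*\in(0,\infty]$ be the first zero of $v$, and set

$$\gamma=v\,\mathbf 1_{[0,t^*)},\qquad N=N(m,P)=\int_0^\infty\gamma(t)\,dt .$$

Thus $N$ is the height of the *first swing*. Multiplying $(m,P)$ by a constant divides $N$ by that constant. The change of time scale $(m,P(t))\mapsto(m/b,P(bt))$ leaves $N$ unchanged.

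**Example 1 (Slow turbine).** For one machine with $r^{-1}=a\tau$ and $\tau\to\infty$, we have $P(t)\to d+at$ and $w(s)\to1/(ms^2+ds+a)$. Take $m=a=1$.

- For $d=0$, the limit is $w(t)=\sin t$, with $N=1$.
- For $d=2$, the limit is $w(t)=te^{-t}$, with $N=1/e$.

In both cases $v$ converges locally uniformly, and its limit changes sign at $t^*$. Hence $N$ converges to the stated value. The same holds if $m$ only tends to $1$.

## III. The first swing

Assumption 1 is in force from now on.

**Lemma 1.** *The function $\gamma$ is nonincreasing and log-concave on $[0,\infty)$, and*

$$m\gamma+P*\gamma\ge1\quad\text{on }[0,\infty).\tag{6}$$

*Moreover $N<\infty$ and $NP(\infty)\ge1$, with equality if $t^*=\infty$.*

*Proof.* Monotonicity follows from (5). For log-concavity we use the generalized characteristic equation, a standard device for delay equations [11]. On $[0,t^*)$, the function $h=-\dot v/v\ge0$ is a fixed point of

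$$(\mathcal Th)(t)=\frac1m\int_{[0,t]}\exp\Big(\int_{t-\sigma}^th\Big)\,dP(\sigma).$$

The map $\mathcal T$ preserves order, and preserves the class of nonnegative nondecreasing functions. Its iterates starting from $0$ therefore increase to a nondecreasing fixed point $h_\infty\le h$. The function $m^{-1}\exp(-\int_0^th_\infty)$ then solves (4) on $[0,t^*)$, so it equals $v$. This proves log-concavity.

Relation (6) is an equality on $[0,t^*]$. It persists afterwards because $P*\gamma$ is nondecreasing.

For $\sigma<t<t^*$, equation (4) gives $P(\sigma)w(t-\sigma)\le1$. So if $t^*=\infty$, then $NP(\infty)\le1$. In all cases $N<\infty$ and $\gamma(t)\to0$. Letting $t\to\infty$ in (6) gives $NP(\infty)\ge1$. ∎

**Proposition 2 (Comparison).** *Consider two pairs $(m,P)$ and $(\tilde m,\tilde P)$, and put $G=\gamma*\tilde\gamma$. For every finite $t\le t^*$,*

$$\tilde N\ge w(t)+(m-\tilde m)G(t)+\big((P-\tilde P)*G\big)(t).\tag{7}$$

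*Consequently:*

1. *If $m\ge\tilde m$ and $P\ge\tilde P$, then $N\le\tilde N$.*
2. *If $m=\tilde m$, then $N\le\tilde N\,(1+\|P-\tilde P\|_1/m)$.*

*Proof.* Convolving (4) with $\tilde\gamma$ gives

$$\int_0^t\tilde\gamma=\big(v*(m\tilde\gamma+P*\tilde\gamma)\big)(t).$$

The left side is at most $\tilde N$. On the right, $v\ge0$ on $[0,t]$, and (6) for the second pair gives

$$m\tilde\gamma+P*\tilde\gamma\ge1+(m-\tilde m)\tilde\gamma+(P-\tilde P)*\tilde\gamma .$$

This proves (7). For the consequences, let $t\uparrow t^*$ and use $0\le G\le\tilde N/m$. ∎

For a general concave $P$, we make no claim about later swings. For the machines (1), the following is proved in Appendix A.

**Proposition 3.** *If $P$ has the form (3), then $\|w\|_\infty=N(m,P)$.*

By Propositions 2 and 3, the Nadir is nonincreasing in each $m_i$, $d_i$ and $r_i^{-1}$, and nondecreasing in each $\tau_i$.

## IV. An area rule for the Nadir

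Define

$$\Phi(m,P)=\inf_{T>0}\frac1T\Big(\frac m2+\int_0^TP(t)\,dt\Big).\tag{8}$$

Then $0<\Phi\le P(\infty)$. Since $P$ is nondecreasing,

$$\Phi\ge u\quad\Longleftrightarrow\quad A(u):=\int_0^\infty\big(u-P(t)\big)_+dt\le\frac m2 .\tag{9}$$

So $\Phi$ is found by raising a horizontal line for as long as the area below it and above the graph of $P$ is at most half the inertia.

**Theorem 4 (Area rule).** *Under Assumption 1,*

$$1\le N\Phi\le\frac3e .$$

*In particular, any collection of machines (1) satisfies*

$$\frac e3\,\Phi\le C\le\Phi .\tag{10}$$

*Neither constant in (10) can be improved, even for one machine.*

In operational terms, withstanding a step $u$ within a limit $\Delta$ *requires*

$$\int_0^\infty\big(u-\Delta P(t)\big)_+dt\le\frac{m\Delta}2 .$$

The same inequality with $3u/e$ in place of $u$ is *sufficient*.

### A. Decomposition into ramps

Let $R_b(t)=\min(t/b,1)$ for $b>0$, and $R_0\equiv1$. Suppose that $P(0)<u<P(\infty)$, and let $T$ solve $P(T)=u$. Concavity gives

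$$\min(P,u)=\int_{[0,T]}R_b\,d\mu(b),\qquad \int d\mu=u,\qquad\int b\,d\mu=2A(u).\tag{11}$$

The positive measure $\mu$ has an atom $P(0)$ at $0$, equals $-b\,dP'(b)$ on $(0,T)$, and has an atom $TP'(T^-)>0$ at $T$. The last identity in (11) holds because $\int(1-R_b)\,dt=b/2$.

### B. Proof of the lower bound

Suppose that $N\Phi<1$, and pick $u$ with $\Phi<u<1/N$. Then $A(u)>m/2$, so $u>P(0)$. Also $u<P(\infty)$ by Lemma 1. Hence (11) applies.

Increase $m$ to $2A(u)$, and replace $P$ on $[T,\infty)$ by its left tangent at $T$. By Proposition 2, we still have $Nu<1$. The new $P$ is unbounded, so $t^*<\infty$. Rescale the pair so that $N=1$. The total mass of $\mu$ is then less than $1$.

The new $P$ is given by the integral in (11), with $R_T$ replaced by $t/T$. Write $W(t)=\int_0^tw$ and $f_b(t)=W(t)-W(t-b)$. Equation (4) becomes

$$\int\ell_b(t)\,d\mu(b)=1,\tag{12}$$

where

$$\ell_0=w,\qquad \ell_b=bv+\frac{f_b}b\quad(0<b<T),\qquad\ell_T=Tv+\frac WT .$$

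Let $S=W(t^*)$. Take $\kappa=0$ if $S\le T$, and $\kappa=2/(S+T)$ otherwise, so that $\kappa T\le1$. Consider the linear functional

$$\Lambda f=(1-\kappa S)f(t^*)+\kappa\int_0^{t^*}wf\,dt=f(t^*)-\kappa\int_0^{t^*}W\dot f\,dt .$$

It satisfies $\Lambda1=1$ and $\Lambda v=\kappa/2$. We claim that $\Lambda\ell_b\le1$ for all $b\in[0,T]$.

- For $b=0$, we have $\Lambda w\le w(t^*)=1$.
- For $b=T$, we have $T\Lambda\ell_T=S+\frac\kappa2(T^2-S^2)=\min(S,T)$.
- For $0<b<T$, the function $f_b$ is nondecreasing on $[0,t^*]$, with $f_b\le W$ and $D:=f_b(t^*)\le b$. Hence $\int_0^{t^*}W\dot f_b\ge D^2/2$, and
$$b\,\Lambda\ell_b\le D+\frac\kappa2(b^2-D^2)\le D+\kappa b(b-D)\le b .$$

Applying $\Lambda$ to (12) gives $1\le\int d\mu<1$, a contradiction. ∎

### C. Proof of the upper bound

We will show that the worst case consists of damping and a single ramp. That case is covered by the next lemma, proved in Appendix B.

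**Lemma 5.** *If $m=1$ and $P(t)=d+\min(t,1)$ with $d\ge0$, then $(1+d)N\le3/e$.*

*Step 1: reduction to a compact problem.* It suffices to prove $Nu\le3/e$ for every $0<u<\Phi$. If $u\le P(0)$, comparison with the constant function $u$ gives $Nu\le1$.

Otherwise, lower $P$ to $\min(P,u)$ and $m$ to $2A(u)$, which can only increase $N$. Rescale so that $u=1$. By (11), we now have $P=P_\mu:=\int R_b\,d\mu$, where $\mu$ is a probability measure of mean $m$ on some interval $[0,B]$ with $B>m$.

The set $\mathcal M$ of all such measures, for these $m$ and $B$, is weakly compact. Weak convergence $\mu_k\to\mu$ implies $\|P_{\mu_k}-P_\mu\|_1\to0$. So $N$ is continuous on $\mathcal M$ by Proposition 2, and we may assume that $\mu$ maximizes it. If $t^*=\infty$ then $N=1$, so assume that $t^*<\infty$.

*Step 2: optimality condition.* Take $\nu\in\mathcal M$ and apply (7) at $t=t^*$, with $\tilde m=m$ and $\tilde P=(1-\delta)P_\mu+\delta P_\nu$. Since $\tilde N\le N$,

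$$\big((P_\nu-P_\mu)*\gamma*\tilde\gamma\big)(t^*)\ge0 .$$

As $\delta\to0$, we have $\tilde v\to v$ locally uniformly, so $\tilde\gamma\to\gamma$ pointwise and boundedly on $[0,t^*)$. Therefore $\mu$ minimizes $\int\psi\,d\nu$ over $\nu\in\mathcal M$, where

$$\psi(b)=\int_0^\infty R_b(\sigma)\Gamma(\sigma)\,d\sigma,\qquad\Gamma(\sigma)=(\gamma*\gamma)(t^*-\sigma).$$

*Step 3: the shape of $\psi$.* A convolution of integrable log-concave functions is log-concave [12], so $\Gamma$ is log-concave by Lemma 1. It is $C^1$ on $[0,t^*]$, positive on $[0,t^*)$ and zero from $t^*$ on. Also $\Gamma'(0)=-(\dot v*v)(t^*)>0$. Hence there is $\sigma_0\in(0,t^*)$ with $\Gamma'\ge0$ on $[0,\sigma_0]$ and $\Gamma'<0$ on $(\sigma_0,t^*)$.

Differentiating $\psi$ twice gives

$$b^3\psi''(b)=2\int_0^b\sigma\Gamma(\sigma)\,d\sigma-b^2\Gamma(b)=-\int_0^b\sigma^2\Gamma'(\sigma)\,d\sigma .$$

This expression is negative on $(0,\sigma_0]$, strictly increasing on $[\sigma_0,t^*]$, and a positive constant afterwards. Thus $\psi$ is strictly concave on some interval $[0,b_0]$ and strictly convex on $[b_0,\infty)$.

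*Step 4: two atoms.* We use the supporting-line argument familiar from moment problems. The minimum in Step 2 is the value at $m$ of the convex envelope of $\psi$ on $[0,B]$. Since $0<m<B$, the envelope has a supporting line at $m$, and $\mu$ is carried by the points where this line touches $\psi$.

By Step 3, at most one such point differs from $0$. Hence

$$P=1-\alpha+\alpha R_b,\qquad m=\alpha b,$$

for some $\alpha\in(0,1]$ and $b>0$. Rescale time by $b$ and divide the pair by $\alpha$. Lemma 5, with $1+d=1/\alpha$, gives $N\le3/e$. ∎

### D. Sharpness

Inequality (10) now follows from Proposition 3. A machine without turbine has $C=\Phi=d$. In Example 1, $A(u)\to(u-d)_+^2/(2a)$, so $\Phi\to d+\sqrt{ma}$. For $m=a=1$ and $d=2$, this gives $\Phi\to3$ while $C\to e$. The proof of Theorem 4 is complete.

## V. Application to non-proportional machines

### A. Interconnection

We can now answer the question of the introduction.

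**Theorem 6.** *Let groups of machines (1) have capacities $C_1,\dots,C_k$ when operating separately. Their union, modeled by (2), has capacity*

$$C\ge\frac e3\sum_{j=1}^kC_j .$$

*The constant is optimal, already for two machines.*

*Proof.* By (8), $\Phi$ is an infimum of linear functions of $(m,P)$, hence superadditive. Using both sides of (10),

$$C\ge\frac e3\Phi\ge\frac e3\sum_j\Phi_j\ge\frac e3\sum_jC_j .$$

For optimality, take one machine with $(m,d,r^{-1})=(1,0,\tau)$ and time constant $\tau$, and another with $(m,d,r^{-1})=(1/\tau,2,0)$. Then $C_2=2$. As $\tau\to\infty$, Example 1 gives $C_1\to1$ and $C\to e$. ∎

Suppose that each machine, operating alone, keeps within $\Delta$ under its own share of a disturbance. Then the interconnection keeps within $3\Delta/e$ under the whole disturbance. A margin of 10.4% thus turns a test on individual machines into a guarantee for the system.

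### B. Convexity of the Nadir constraint

Fix $n$ machine types, and install type $i$ with rating $f_i\ge0$, so that $Z=\sum_i f_ig_i^{-1}$ with $f\ne0$. Normalize the required capacity to $1$. The secure portfolios form the set $\mathcal S=\{f:C(f)\ge1\}$. Define the convex set

$$\mathcal K=\Big\{f\ge0:\ \sum_if_i\Big[\frac{m_i}{2T}+d_i+r_i^{-1}\Big(1-\frac{\tau_i}T\big(1-e^{-T/\tau_i}\big)\Big)\Big]\ge1\ \ \text{for all }T>0\Big\}.$$

**Proposition 7.** *We have $\frac3e\mathcal K\subset\mathcal S\subset\mathcal K$. For every $0<\alpha<3/e$, there are two machine types for which no convex set $\mathcal K'$ satisfies $\alpha\mathcal K'\subset\mathcal S\subset\mathcal K'$.*

*Proof.* Since $\mathcal K=\{f:\Phi(f)\ge1\}$, the inclusions restate (10).

For the two machines in the proof of Theorem 6, $\mathcal S$ contains $(1/C_1,0)$ and $(0,1/C_2)$. Any convex $\mathcal K'\supset\mathcal S$ therefore contains $(1,1)/(C_1+C_2)$. The inclusion $\alpha\mathcal K'\subset\mathcal S$ then forces $\alpha\ge(C_1+C_2)/C$, which tends to $3/e$. ∎

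For a nonnegative linear cost and no other constraints, optimizing over $\frac3e\mathcal K$ therefore gives a secure portfolio that costs at most $3/e$ times the optimum.

### C. Choice of representative machine

Let $d=\sum_id_i$ and $r^{-1}=\sum_ir_i^{-1}>0$. Write $N_\tau$ for the Nadir of the single machine $(m,d,r^{-1},\tau)$, given in the under-damped case by [1, Prop. 4]. Consider the droop-weighted arithmetic and harmonic means

$$\tau_A=r\sum_ir_i^{-1}\tau_i,\qquad\tau_H^{-1}=r\sum_ir_i^{-1}\tau_i^{-1}.$$

**Proposition 8.** *For arbitrary time constants, $N_{\tau_H}\le\|w\|_\infty\le\frac3eN_{\tau_A}$.*

*Proof.* Let $P_\tau$ and $\Phi_\tau$ refer to the single machine. Since $1-e^{-t/\tau}$ is concave in $1/\tau$, Jensen's inequality gives $P\le P_{\tau_H}$. Propositions 2 and 3 yield the first bound.

Since $\tau(1-e^{-T/\tau})$ is concave in $\tau$, we have $\int_0^TP\ge\int_0^TP_{\tau_A}$ for all $T$. Thus $\Phi\ge\Phi_{\tau_A}\ge1/N_{\tau_A}$, and (10) yields the second bound. ∎

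We do not claim that the constant is optimal in this last proposition.

## VI. Numerical Illustrations

The table compares $\Phi$ with the exact capacity from [1, Prop. 4]. The first row uses the low-inertia Great Britain data of [13].

| $m$ | $d$ | $r^{-1}$ | $\tau$ | $C$ | $\Phi$ | $\Phi/C$ |
|---|---|---|---|---|---|---|
| 4.38 | 1 | 15 | 1 | 7.955 | 8.337 | 1.048 |
| 2 | 0 | 1 | 1 | 0.937 | 1.000 | 1.067 |
| 5 | 0 | 20 | 10 | 3.054 | 3.078 | 1.008 |
| 5 | 6 | 20 | 10 | 8.231 | 9.078 | 1.103 |

The last two rows show that the worst case of Theorem 6 is nearly reached with ordinary parameters. Row three is a machine with 5% droop and a 10 s turbine. Join it to a fast droop device with $d=6$ and negligible inertia, whose capacity is $6$. The separate capacities add up to $9.054$, whereas the interconnection (row four) has capacity $8.231$. The ratio is $1.100$, against the universal limit $3/e=1.1036\ldots$

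## VII. Conclusions

In the linear single-frequency model with first-order turbines, dropping proportionality can break the additivity of capacities, but it costs at most a factor $3/e$. The bound is independent of the number of machines and of their time scales. It is approached by combining a slow turbine with fast droop near critical damping. The same factor measures both the accuracy of the area rule and the unavoidable worst-case loss in making the Nadir constraint convex.

Theorem 4 covers the first swing for every concave power response. Governor lags in series, delays and hydro turbines fall outside that class. Their sharp constants, and the effect of finite network connectivity, remain open.

## Appendix A: Proof of Proposition 3

Merge turbines with equal time constants, and discard those with zero gain. If none remains, $w$ is monotone and there is nothing to prove. Otherwise $Z$ has $k\ge1$ negative poles with positive residues, and $k+1$ zeros. These zeros lie in the open left half-plane, because $\operatorname{Re}Z>0$ on the closed right half-plane.

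Assume first that the zeros are simple. Between consecutive poles, $Z$ goes from $+\infty$ to $-\infty$. In each of these $k-1$ intervals, choose a zero $-\sigma_j$ at which $Z'<0$. The residue $c_j$ of $1/(sZ)$ there is positive. Write

$$w=p+q,\qquad p(t)=\frac1{Z(0)}+\sum_{j=1}^{k-1}c_je^{-\sigma_jt},$$

where $q$ is the contribution of the two remaining zeros.

If these two zeros are real, $Z'$ has opposite signs at them. Indeed, each bounded interval between poles has one more downward than upward crossing, and each of the two unbounded intervals has equally many. So $\dot q$ is either a damped sinusoid or a difference of two decaying exponentials with positive coefficients. Also $\dot q(0)=1/m-\dot p(0)>0$.

In both cases $\dot q$ is log-concave up to its first zero $t_q\in(0,\infty]$. The function $-\dot p$ is either zero or log-convex. Hence $v=\dot q+\dot p$ is positive on an initial subinterval of $[0,t_q)$ and nonpositive on the rest.

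If $t_q=\infty$, then $w$ rises to $N$ and afterwards can only decrease towards $1/Z(0)>0$. If $t_q<\infty$, then $|q(t)|\le q(t_q)$ for $t\ge t_q$. As $p$ is positive and nonincreasing, this gives $|w(t)|\le w(t_q)\le N$ for $t\ge t_q$, and $0\le w\le N$ before $t_q$. Either way, $\|w\|_\infty=N$.

For multiple zeros, replace $Z$ by $Z+\delta$, whose zeros are simple for all small $\delta>0$. By Proposition 2, its response satisfies $|w_\delta(t)|\le N(m,P+\delta)\le N(m,P)$. Let $\delta\to0$. ∎

## Appendix B: Proof of Lemma 5

Put $c=d/2$. Differentiating (4) gives

$$\ddot w+2c\dot w+w=w(t-1),\qquad w(0)=0,\quad\dot w(0)=1.\tag{13}$$

Let $y$ solve (13) with the right side set to zero, and let $J=y*y$. Then $w(t)=y(t)+J(t-1)$ on $[0,2]$.

The first peak of $y$ occurs at $t_0=\arccos c/\sqrt{1-c^2}$, continued analytically to $c\ge1$. Its height is $y(t_0)=e^{-ct_0}$. Define

$$M=ct_0-1+\ln\frac3{1+2c}.$$

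The claim of the lemma is that $N\le y(t_0)e^M$. We have $M=0$ at $c=1$, and

$$(1-c^2)\frac{dt_0}{dc}=ct_0-1,\qquad(1-c^2)\frac{dM}{dc}=t_0-\frac{2+c}{1+2c}.\tag{14}$$

### The case $c\ge1$

Write $c=\cosh\phi$. Then $t_0=\phi/\sinh\phi\le1$, so $N=y(t_0)$. Moreover,

$$\frac d{d\phi}\Big[\frac{(2+c)\sinh\phi}{1+2c}-\phi\Big]=\frac{2(c-1)^2(c+1)}{(1+2c)^2}\ge0 .$$

Hence $t_0\le(2+c)/(1+2c)$. By (14), $M$ is nondecreasing for $c\ge1$, so $M\ge0$ as required.

### The case $0\le c<1$

Set

$$\epsilon=1-c,\qquad x=t_0-1,\qquad z=e^cx,\qquad\xi=\frac\epsilon{2-\epsilon}.$$

Primes now denote $d/d\epsilon$. Note that $(1-c^2)\xi'=2\xi$. We will prove

$$M\ge\frac4{45}\xi^2\qquad\text{and}\qquad\frac N{y(t_0)}\le1+\frac4{45}\xi^2,\tag{15}$$

which together give the claim.

*First inequality.* The first equation in (14) yields

$$x=\sum_{n\ge1}a_n\epsilon^n,\qquad a_1=\frac13,\qquad a_n=\frac n{2n+1}\,a_{n-1}.$$

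By the second equation in (14), it suffices to show that

$$\frac{\epsilon}{3-2\epsilon}\ge x+\frac{16}{45}\xi^2 .$$

This holds coefficient by coefficient, that is,

$$\frac12\Big(\frac23\Big)^n\ge a_n+\frac{16}{45}(n-1)2^{-n}.$$

There is equality for $n=1,2$. For $n=3,4$, the inequalities read $\frac4{27}\ge\frac2{35}+\frac4{45}$ and $\frac8{81}\ge\frac8{315}+\frac1{15}$, both true. For $n\ge4$, passing to $n+1$ multiplies each term on the right by at most $2/3$, so induction applies.

*Auxiliary monotonicity.* The function $x/\epsilon$ is convex in $\epsilon$. It equals $1/3$ at $\epsilon=0$, and $\pi/2-1<4/7$ at $\epsilon=1$. Hence $\epsilon/x\ge21/(12-5c)\ge\frac74+\frac23c$, and (14) gives

$$(1-c^2)\frac{x'}x=\frac\epsilon x-c\ge\frac74-\frac c3 .\tag{16}$$

In particular $x'\ge\frac43x$, so $z'=e^c(x'-x)\ge x'/4$. Thus both $x$ and $z$ increase with $\epsilon$, up to the value $\pi/2-1<4/7$. It follows that

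$$\Big(\frac1z+\frac{x^2}6\Big)'\le x'\Big(-\frac{49}{64}+\frac4{21}\Big)<0.\tag{17}$$

Also, by (16),

$$(1-c^2)\Big(\ln\frac{zx^2}{\xi^2}\Big)'\ge3\Big(\frac74-\frac c3\Big)-(1-c^2)-4=\Big(c-\frac12\Big)^2\ge0.\tag{18}$$

*Second inequality.* On $[0,t_0]$ we have $0\le\dot y\le e^{-ct}$ and $0\le y\le te^{-ct}$. Since $y(t_0)=e^{-c-cx}$,

$$\frac{y(x)}{y(t_0)}\le z,\qquad\frac{\dot J(x)}{y(t_0)}\le\frac{zx}2,\qquad j:=\frac{J(x)}{y(t_0)}\le\frac{zx^2}6 .$$

We have $1<t_0<2$, and $v(t)=\dot y(t)+\dot J(t-1)>0$ on $[0,t_0]$. So $t^*>t_0$ and $v(t_0)=\dot J(x)$. By (13),

$$-\dot v(t_0)\ge y(t_0)+J(x)-y(x)>0.$$

By Lemma 1, $\ln v$ lies below its tangent at $t_0$ on $[t_0,t^*)$. Integrating this bound gives $N\le w(t_0)+v(t_0)^2/|\dot v(t_0)|$. Therefore

$$\frac N{y(t_0)}-1\le j+\frac{(zx/2)^2}{1-z+j}.$$

The right side increases with $j\ge0$, because $zx/2\le1-z$. So it is at most

$$E=zx^2\Big[\frac16+\frac1{4\,(1/z-1+x^2/6)}\Big].$$

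By (17) and (18), $E/\xi^2$ is nondecreasing in $\epsilon$. At $\epsilon=1$ we have $\xi=1$ and $x=z=\pi/2-1$, which gives $E=0.08866\ldots<4/45$. This proves (15). ∎

## References

[1] F. Paganini and E. Mallada, "Global analysis of synchronization performance for power systems: bridging the theory-practice gap," *IEEE Trans. Autom. Control*, vol. 65, 2020; arXiv:1905.06948.

[2] P. M. Anderson and M. Mirheydar, "A low-order system frequency response model," *IEEE Trans. Power Syst.*, vol. 5, 1990.

[3] Q. Shi, F. Li, and H. Cui, "Analytical method to aggregate multi-machine SFR model with applications in power system dynamic studies," *IEEE Trans. Power Syst.*, vol. 33, 2018.

[4] S. S. Guggilam, C. Zhao, E. Dall'Anese, Y. C. Chen, and S. V. Dhople, "Engineering inertial and primary-frequency response for distributed energy resources," arXiv:1706.03612.

[5] H. Min, F. Paganini, and E. Mallada, "Accurate reduced-order models for heterogeneous coherent generators," *IEEE Control Syst. Lett.*, vol. 5, 2021.

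[6] I. Egido, F. Fernández-Bernal, P. Centeno, and L. Rouco, "Maximum frequency deviation calculation in small isolated power systems," *IEEE Trans. Power Syst.*, vol. 24, 2009.

[7] H. Chávez, R. Baldick, and S. Sharma, "Governor rate-constrained OPF for primary frequency control adequacy," *IEEE Trans. Power Syst.*, vol. 29, 2014.

[8] L. Badesa, F. Teng, and G. Strbac, "Optimal portfolio of distinct frequency-response services in low-inertia systems," arXiv:1908.07856.

[9] H. Ahmadi and H. Ghasemi, "Security-constrained unit commitment with linearized system frequency limit constraints," *IEEE Trans. Power Syst.*, vol. 29, 2014.

[10] H. Min, R. Pates, and E. Mallada, "A frequency domain analysis of slow coherency in networked systems," arXiv:2302.08438.

[11] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations*. Oxford University Press, 1991.

[12] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

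[13] Y. Jiang, E. Cohn, P. Vorobev, and E. Mallada, "Dynamic droop approach for storage-based frequency control," arXiv:1910.04954.
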